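# A LOGARITHMIC STEP SIZE THRESHOLD FOR THE ALTERNATING RESOLVENT ALGORITHM WITH TWO CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the step sizes of the alternating resolvent algorithm may be for two proper lower semicontinuous convex functions with a common minimizer on a Hilbert space. When the step sizes are chosen arbitrarily in $[(\log n)^{-p},1]$, weak convergence is guaranteed if and only if $p\le 1$. The convergence theorem allows over-relaxed factors bounded away from 2, summable errors and 3-cyclically monotone operators. The counterexample concerns the exact, unrelaxed algorithm in $\ell^2$, and it comes within a factor $(\log\log n)^4$ of the bound $1/\log n$. Without an upper bound on the step sizes, no lower bound tending to zero is sufficient. For two finite-valued functions, by contrast, the unrelaxed algorithm always converges weakly to a common minimizer exactly when both series of step sizes diverge.

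**Keywords.** Alternating resolvent algorithm; Convex functions; Over-relaxed factor; Step size threshold; Weak convergence.

**2020 MSC.** 47H05, 47J25, 65K05, 90C25.

## 1. INTRODUCTION

Many problems in optimization and signal recovery ask for a point that meets two requirements, each of which is easy to handle alone. In a real Hilbert space $H$, a general form of this task is to find
$$x\in S:=A^{-1}(0)\cap B^{-1}(0), \tag{1.1}$$
where $A$ and $B$ are maximal monotone. We assume throughout that $S\neq\emptyset$. When $A=\partial\varphi$ and $B=\partial\psi$, the set $S$ consists of the common minimizers of the convex functions $\varphi$ and $\psi$.

The alternating resolvent algorithm (ARA) for (1.1) reads
$$\begin{aligned}x_{2n+1}&=(1-\gamma_n)x_{2n}+\gamma_nJ^A_{\beta_n}x_{2n}+e_n,\\ x_{2n+2}&=(1-\sigma_n)x_{2n+1}+\sigma_nJ^B_{\mu_n}x_{2n+1}+e_n',\end{aligned}\qquad n\ge0, \tag{1.2}$$
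with step sizes $\beta_n,\mu_n>0$, relaxation factors $\gamma_n,\sigma_n\in(0,2)$ and errors $e_n,e_n'$. We call it the *plain* ARA when $\gamma_n=\sigma_n=1$ and $e_n=e_n'=0$. For $B=0$ the plain ARA is the proximal point algorithm (PPA).

In 1976, Rockafellar [13] proved that the PPA converges weakly when its step sizes are bounded away from zero. In 1978, Brézis and Lions [6] showed that, for a subdifferential, it is enough to assume
$$\sum_{n}\beta_n=\infty . \tag{1.3}$$
No monotonicity or other regularity of $\{\beta_n\}$ is needed. Güler [9] later showed that the convergence need not be strong.

For two operators, constant step sizes were analyzed by Acker and Prestel [1] and by Bauschke, Combettes and Reich [3]. In 1979, Passty [12] treated equal step sizes in $\ell^2\setminus\ell^1$ when $A+B$ is maximal monotone, and obtained weak convergence of weighted averages.

In 2012, Boikanyo and Moroşanu [5] obtained strong convergence by adding an anchor to the ARA. In 2024, Yao and Wang [17] replaced the anchor by a contraction $f$ and allowed over-relaxed factors. They add $\alpha_n(f(x_{2n})-x_{2n})$ to the first line of (1.2), add a similar term to the second, and assume
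$$\beta_n\ge\beta>0,\qquad \mu_n\ge\mu>0. \tag{1.4}$$
In 2026, Sulaver [16] removed such a bound from a related viscosity method with one vanishing resolvent parameter, through sharp comparisons between that parameter and the viscosity weights.

These results leave open what can replace (1.4) for the ARA itself. In view of (1.3), one would expect $\sum\beta_n=\sum\mu_n=\infty$ to suffice for two convex functions. We show that the answer is quite different.

- If the step sizes are bounded above, the lower bound $c/\log n$ is sufficient, however irregular they are (Theorem 3.1).
- A nonincreasing lower bound $\delta_n$ with $\liminf\delta_n\log n\,(\log\log n)^4=0$ is not sufficient, even for step sizes at most 1. If the step sizes may be unbounded, (1.4) cannot be replaced by any lower bound tending to zero (Theorem 3.2 and Corollary 3.3).
- The expected extension of (1.3) does hold when both functions are finite-valued (Theorem 3.4).

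Some of our ideas have earlier sources. Comparing the last iterate with a well-chosen earlier one appears in Sakai [14] and, together with a harmonic sum, in Shamir and Zhang [15]. Orbits that travel along a sphere with little loss of norm underlie the counterexamples to *strong* convergence in [4, 8, 10], and Kopecká and Paszkiewicz [11] use the lengths of runs to create many scales. The exit argument in Theorem 3.4 is in the spirit of Dye and Reich [7].

## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence and $J^A_\beta=(I+\beta A)^{-1}$. The following facts can be found in [2]. If $A$ is maximal monotone, then $A^{-1}(0)$ is closed and convex, the graph of $A$ is sequentially weak–strong closed, and $(1-\omega)I+\omega J^A_\beta$ is nonexpansive for $\omega\in[0,2]$. An operator $A$ is *3-cyclically monotone* if
$$\langle v_1,u_2-u_1\rangle+\langle v_2,u_3-u_2\rangle+\langle v_3,u_1-u_3\rangle\le0\quad\text{whenever } v_i\in Au_i .$$
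The subdifferential of a proper lower semicontinuous convex function is maximal monotone and 3-cyclically monotone.

**Lemma 2.1** (Opial; see [2]). *Suppose that $\lim\|x_k-z\|$ exists for every $z$ in a nonempty set $S$. Then $\{x_k\}$ has at most one weak cluster point in $S$. It converges weakly if all its weak cluster points lie in $S$.*

**Lemma 2.2.** *Let $A$ be maximal monotone and 3-cyclically monotone, and let $0\in Az$.*

(i) *If $v\in Au$ and $v'\in Au'$, then $\langle v,u'-u\rangle\le\langle v',u'-z\rangle$.*

(ii) *If $v_k\in Au_k$, $u_k\rightharpoonup w$ and $\langle v_k,u_k-z\rangle\to0$, then $0\in Aw$.*

*Proof.* For (i), apply the definition to $(u,v),(u',v'),(z,0)$. In (ii), part (i) gives $\langle v,w-u\rangle\le0$ whenever $v\in Au$, so $0\in Aw$ by maximality. $\square$

**Lemma 2.3.** *Let $T_k$ be nonexpansive and let $S$ be closed. Suppose that $T_k\cdots T_mu$ converges weakly to a point of $S$ as $k\to\infty$, for all $m$ and $u$. If $\sum\|x_{k+1}-T_kx_k\|<\infty$, then $\{x_k\}$ converges weakly to a point of $S$.*

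*Proof.* Put $\epsilon_m=\sum_{k\ge m}\|x_{k+1}-T_kx_k\|$. Then $\|x_{k+1}-T_k\cdots T_mx_m\|\le\epsilon_m$ for $k\ge m$. So $\{x_k\}$ is bounded, and all its weak cluster points lie within $\epsilon_m$ of one point of $S$. Let $m\to\infty$. $\square$

The next lemma builds two convex functions from a prescribed path.

**Lemma 2.4.** *Given $\{y_k\}\subset H$ and $\beta_n,\mu_n>0$, put*
$$a_n=\frac{y_{2n}-y_{2n+1}}{\beta_n},\qquad b_n=\frac{y_{2n+1}-y_{2n+2}}{\mu_n},$$
$$\varphi(x)=\max\{0,\sup_n\langle a_n,x\rangle\},\qquad\psi(x)=\max\{0,\sup_n\langle b_n,x\rangle\}.$$
*These functions are lower semicontinuous, sublinear and minimized at $0$. The plain ARA for $\partial\varphi$ and $\partial\psi$ with $x_0=y_0$ satisfies*
$$\|x_{2N}-y_{2N}\|^2\le\|y_{2N}\|^2-\|y_0\|^2+\sum_{n<N}c_n,$$
*where*
$$c_n=\|y_{2n+1}-y_{2n}\|^2+\|y_{2n+2}-y_{2n+1}\|^2+2\beta_n\varphi(y_{2n+1})+2\mu_n\psi(y_{2n+2}).$$

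*Proof.* The first assertion is clear. Write $x,x',y,y'$ for $x_{2n},x_{2n+1},y_{2n},y_{2n+1}$, and let $v=(x-x')/\beta_n\in\partial\varphi(x')$. Since $\varphi(x')\ge\langle a_n,x'\rangle$,
$$\langle v-a_n,x'-y'\rangle\ge\varphi(x')-\varphi(y')-\langle a_n,x'-y'\rangle\ge\langle a_n,y'\rangle-\varphi(y').$$
From $x-y=x'-y'+\beta_n(v-a_n)$ we obtain
$$\begin{aligned}\|x'-y'\|^2&\le\|x-y\|^2+2\beta_n\varphi(y')-2\langle y-y',y'\rangle\\&=\|x-y\|^2+2\beta_n\varphi(y')+\|y'-y\|^2+\|y'\|^2-\|y\|^2 .\end{aligned}$$
The same estimate holds for the steps with $\psi$. Summation finishes the proof. $\square$

For orthonormal vectors $E,E'$, the *arc* from $E$ to $E'$ is the curve $X(t)=\cos(\pi t/2)E+\sin(\pi t/2)E'$, $0\le t\le1$.

**Lemma 2.5.** *Let $D=X(t)-X(t+h)$, where $0\le t\le t+h\le1$. Then*

(i) $\|D\|\le2h$;

(ii) $\langle D,X(s)\rangle\le3h\max\{t+h-s,0\}$ *for $0\le s\le1$;*

(iii) $\langle D,Y\rangle\le0$ *if $\langle Y,E\rangle=0$ and $\langle Y,E'\rangle\ge0$.*

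*Proof.* The arc has speed $\pi/2$ and its $E'$-coordinate increases, which gives (i) and (iii). Part (ii) follows from $\langle D,X(s)\rangle=\int_t^{t+h}\frac\pi2\sin\frac{\pi(\theta-s)}2\,d\theta$. $\square$

## 3. MAIN RESULTS

It is convenient to number the half-steps of (1.2). Put $(A_k,\tau_k,\omega_k)=(A,\beta_n,\gamma_n)$ for $k=2n$, and $(A_k,\tau_k,\omega_k)=(B,\mu_n,\sigma_n)$ for $k=2n+1$. Let
$$u_k=J^{A_k}_{\tau_k}x_k,\qquad v_k=\frac{x_k-u_k}{\tau_k}\in A_ku_k,\qquad\rho_k=\|x_k-u_k\|.$$
In the absence of errors $x_{k+1}=x_k-\omega_k\tau_kv_k$, and expanding the square gives
$$\|x_{k+1}-y\|^2=\|x_k-y\|^2-2\omega_k\tau_k\langle v_k,u_k-y\rangle-\omega_k(2-\omega_k)\rho_k^2,\qquad y\in H. \tag{3.1}$$

**Theorem 3.1.** *Let $A$ and $B$ be maximal monotone and 3-cyclically monotone, with $S\ne\emptyset$. The sequence generated by (1.2) converges weakly to a point of $S$, provided that*

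(i) $\sup\beta_n<\infty$ *and* $\sup\mu_n<\infty$;

(ii) $\liminf\gamma_n\beta_n\log n>0$ *and* $\liminf\sigma_n\mu_n\log n>0$;

(iii) $\limsup\gamma_n<2$ *and* $\limsup\sigma_n<2$;

(iv) $\sum(\|e_n\|+\|e_n'\|)<\infty$.

*Proof.* Conditions (i)–(iii) are unaffected by starting at a later index. By Lemma 2.3 we may therefore assume that there are no errors. Choose $\bar\tau,\epsilon>0$ with $\tau_k\le\bar\tau$ and $\omega_k\le2-\epsilon$. Fix $z\in S$ and put
$$d_k=\langle v_k,u_k-z\rangle+\rho_k^2 .$$
Both terms are nonnegative. By (3.1), the distance from $x_k$ to each point of $S$ is nonincreasing. By (i) and (ii), both $\omega_k\tau_k$ and $\omega_k$ are eventually at least a positive multiple of $1/\log k$. Hence (3.1) with $y=z$ also yields
$$\sum_{k\ge2}\frac{d_k}{\log k}<\infty. \tag{3.2}$$

*Step 1. Choice of an earlier index.* For large $N$, let $s=s(N)$ minimize $(N-s)(d_s+d_{s+1})$ over $N/2\le s\le N-2$, and call the minimum $\Delta_N$. By (3.2),
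$$\Delta_N\sum_{i=2}^{\lfloor N/2\rfloor}\frac1i\le2\sum_{N/2\le k\le N}d_k\le2\log N\sum_{k\ge N/2}\frac{d_k}{\log k}=o(\log N).$$
Thus $\Delta_N\to0$.

*Step 2. The points $x_N$ and $x_s$ are close.* Put $d=d_s+d_{s+1}$. For $s\le k<N$, let $\bar k\in\{s,s+1\}$ have the parity of $k$. Then
$$\|u_{\bar k}-x_s\|\le2\rho_s+\rho_{s+1}\le3\sqrt d ,$$
and Lemma 2.2 (i) gives $\langle v_k,u_{\bar k}-u_k\rangle\le d$. Therefore
$$-\tau_k\langle v_k,u_k-x_s\rangle\le\bar\tau d+3\sqrt d\,\rho_k .$$
Now (3.1) with $y=x_s$ shows that
$$\|x_{k+1}-x_s\|^2-\|x_k-x_s\|^2\le4\bar\tau d+\omega_k(6\sqrt d\,\rho_k-\epsilon\rho_k^2)\le(4\bar\tau+18/\epsilon)\,d .$$
Summing over $k$, we get $\|x_N-x_s\|^2\le(4\bar\tau+18/\epsilon)\Delta_N\to0$.

*Step 3. Weak convergence.* Since $d\le\Delta_N$, both $u_s$ and $u_{s+1}$ lie within $o(1)$ of $x_N$, and $\langle v_k,u_k-z\rangle\to0$ for $k=s,s+1$. One of these indices belongs to $A$ and the other to $B$. By Lemma 2.2 (ii), every weak cluster point of $\{x_N\}$ lies in $S$. Lemma 2.1 completes the proof. $\square$

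We next show that the logarithm in (ii) is needed, and that (i) cannot be omitted.

**Theorem 3.2.** *Let $\{\delta_n\}\subset(0,1]$ be nonincreasing. In each of the following cases there are lower semicontinuous sublinear functions $\varphi,\psi:\ell^2\to[0,\infty]$ vanishing at $0$, a starting point, and step sizes with $\sum\beta_n=\sum\mu_n=\infty$, for which the plain ARA does not converge weakly.*

(a) $\liminf\delta_n\log n\,(\log\log n)^4=0$, *and the step sizes are required to lie in $[\delta_n,1]$.*

(b) $\delta_n\to0$, *and the step sizes are required to lie in $[\delta_n,\infty)$.*

*Proof.* We construct a path $\{y_k\}$ and step sizes, and define $\varphi$ and $\psi$ by Lemma 2.4. *Round* $n$ is the passage $y_{2n}\to y_{2n+1}\to y_{2n+2}$, and $c_n$ is its *cost*. The path will return infinitely often to a unit vector $w$, at a total cost of at most $1/16$. Steps 1–6 prove (a), and Step 7 proves (b). The letter $C$ denotes absolute constants.

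*Step 1. The form of the path.*

We use an orthonormal system consisting of $w$, a vector $\zeta$, infinitely many *vertices*, and one vector $\xi_c$ for each of countably many *counters* $c$. A counter has an integer capacity $L_c$, a weight $\kappa_c>0$ and an integer value $\nu_c\in[0,L_c]$. It is *full* if $\nu_c=L_c$. Every point of the path has the form
$$y=X+\sum_c\nu_c\sqrt{\kappa_c/L_c}\;\xi_c+g\,\zeta,\qquad g\ge0 .$$
We call $X$ the *position* and $g$ the *gap*. The point $y_0$ is a vertex. The position travels along consecutive arcs, each of which ends either at $w$ or at a vertex not used before.

The first half of round $n$ may advance the position from $X(t)$ to $X(t+h)$. It also raises a set $\m C_n$ of counters by one, and raises the gap from $0$ to some $g_n\ge0$. The second half may lower counters, and it returns the gap to $0$. Thus, for every point $y$ of the path,
$$\beta_n\langle a_n,y\rangle=\langle X(t)-X(t+h),X\rangle-\sum_{c\in\mathcal C_n}\frac{\kappa_c\nu_c}{L_c}-g_n\,g, \tag{3.3}$$
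where $h=0$ if round $n$ does not advance. By Lemma 2.5 (iii), *this can be positive only if round $n$ advances along an arc whose initial point is not orthogonal to $X$.*

The path is divided into stages $j=1,2,\dots$, each made of a *rest*, a *ramp* and a *visit*. Stage $j$ has an integer parameter $P=P_j$, increasing in $j$. We put $\eta_j=\delta_{P_j}$ and $\eta_0=1$. The rest consists of $P$ rounds with $\beta_n=\mu_n=1$ in which nothing moves. All other step sizes of the stage are $1$ or $\eta_j$. They occur in rounds $n\ge P$, so they lie in $[\delta_n,1]$. The rests make both series of step sizes diverge.

The purpose of the rest is to make the small step size $\eta_j$ admissible. The path has to leave a long rest slowly, and the ramp then speeds it up. The visit passes through $w$.

*Step 2. Sweeps.*

For a large integer $m$, put $r=r(m)=\lceil\log_2(m\log^2m)\rceil$ and $R=2^r$. Let $q$ be the largest power of two not exceeding $m/(12r^2)$. We only use values of $m$ so large that
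$$r\le m,\qquad q\le R\le q^2,\qquad R\le Cq\log^4m,\qquad q^2R^{6rq}\le2^{m-2r}. \tag{3.4}$$
The last inequality holds because $R^{6rq}\le2^{m/2}$.

An *$m$-sweep* consists of $2r$ arcs, crossed respectively in $T=2^m,2^{m-1},\dots,2^{m-2r+1}$ *forward rounds*. A forward round advances by $h=1/T$ and has $(\beta_n,\mu_n)=(1,\eta_j)$.

Divide each arc into $q$ equal *segments*, and each segment into $q$ equal *cells*. Number the segments of the whole sweep $i=1,\dots,2rq$, and the cells of each segment $l=1,\dots,q$. Segment $i$ has a *coarse* counter of capacity $L_i$ and weight $4/T$. Its cell $l$ has a *fine* counter of capacity $L_l'$ and weight $3/(qT)$. Here $T$ refers to the arc containing the segment, and
$$L_i=R^{2(2rq+q-i)},\qquad L_l'=R^{2(q+1-l)} .$$
All these counters are new and start at zero. In cell $l$ of segment $i$ we proceed as follows.

- Each forward round raises by one the coarse counters of segments $1,\dots,i$ and the fine counters of cells $1,\dots,l$ of segment $i$, except those that are full.
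- After every $RL_l'$ forward rounds comes a *short reset* of $L_l'$ rounds. Each of them lowers all nonzero fine counters by $R$.
- After every $RL_i$ forward rounds, just after the short reset then due, comes a *long reset* of $RL_i$ rounds. Each of them lowers all nonzero coarse counters by one.

Reset rounds do not advance, raise no counters, and have $(\beta_n,\mu_n)=(\eta_j,1)$.

The numbers $RL_l'\le RL_i\le T/q^2$ are powers of two, so each divides the next. Each reset returns the counters it acts on to zero, and all counters vanish at the end of each cell. An arc contains $T$ forward rounds, $T/R$ short reset rounds and $T$ long reset rounds.

Call the counters of the current segment and cell the *current* counters. The schedule has three properties.

**(F1)** The other coarse counters in use have values at most $RL_i$. So they are never full, and their sum $\sum\nu_c/L_c$ is at most $R^{-1}+R^{-3}+\dots\le2/R$. The same bound holds for the other fine counters, whose values are at most $RL_l'$.

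**(F2)** In all but a fraction $2/R$ of the forward rounds, both current counters are full at $y_{2n+1}$.

**(F3)** In all but a fraction $1/R$ of the short reset rounds, the current fine counter is zero at $y_{2n+2}$. In all but a fraction $1/R$ of the long reset rounds, the current coarse counter is zero at $y_{2n+2}$. During long resets all fine counters are zero.

*Step 3. The ramp and the visit.*

Given a large $m_0$, let $m_{s+1}=m_s+r(m_s)$, and let $K$ be the first $m_s$ with $2^{m_s}\ge P^2$. For large $P$ we have $K\le4\log_2P$. The ramp consists of the sweeps with parameters $K,\dots,m_1,m_0$, in this order. Its gap is zero except on its last arc, where every round has $g_n=g_*>0$.

The visit consists of two arcs. The first ends at $w$ and the second ends at a new vertex. Here $\beta_n=\mu_n=\eta_j$ and all counters are zero. Each of the two arcs is divided into $M$ equal segments. A segment is crossed in $N$ rounds, each with $h=1/(MN)$ and $g_n=N^{-2/3}$. The numbers $N$ are chosen segment by segment, so large that
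$$2h\le N^{-2/3}g'\quad\text{for every nonzero gap $g'$ used before this segment.} \tag{3.5}$$
By (3.3) and Lemma 2.5 (i), it follows that
$$\langle a_n,y\rangle\le0\quad\text{if round $n$ is in a visit and $y$ has nonzero gap and precedes its segment.} \tag{3.6}$$

*Step 4. The cost of a ramp.*

Consider an arc with $T$ forward rounds in an $m$-sweep. Let $y=y_{2n+1}$ belong to one of its rounds. By Step 1, only rounds advancing along this arc or the next one contribute to $\varphi(y)$. If the next arc belongs to the visit, its contribution is nonpositive by (3.6). All the remaining rounds have first step size $1$ and advance by at most $2/T$. Hence
$$\varphi(y)\le4/T . \tag{3.7}$$

Suppose in addition that both current counters are full. We use (3.3), (F1) and Lemma 2.5 to bound the contribution of each forward round on these two arcs.

- A round in an earlier cell contributes at most $0$.
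- A round in the same cell contributes at most $3/(q^2T)\le3/(RT)$.
- A round in a later cell of the same segment raises the current fine counter. It contributes at most $3/(qT)-3/(qT)=0$.
- A round in a later segment of the same sweep raises the current coarse counter. It contributes at most $4/T-4/T=0$.
- A round in the next sweep can matter only if $m=m_{s+1}$ and $T=2^{m-2r+1}$. It then contributes at most $2\cdot2^{-m_s}\le4/(RT)$, because $m_s=m-r(m_s)\ge m-r$.

So $\varphi(y)\le4/(RT)$ at such points. By (F2) and (3.7), the forward rounds contribute at most $C/R$ to $\sum\beta_n\varphi(y_{2n+1})$. The at most $2T$ reset rounds contribute at most $8\eta_j$.

Now let $y=y_{2n+2}$, which has gap zero. Only reset rounds, whose second step size is $1$, can contribute to $\psi(y)$. The weights of the coarse counters in use are at most $4/T$. If $\nu$ and $\nu'$ are the values of the current coarse and fine counters, then (F1) gives
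$$\psi(y)\le\frac4T\Big(\frac\nu{L_i}+\frac2R\Big)+\frac{3R}{qT}\Big(\frac{\nu'}{L_l'}+\frac2R\Big). \tag{3.8}$$
The second term may be dropped during long resets. By (F3), the contributions to $\sum\mu_n\psi(y_{2n+2})$ are at most
$$\frac8R+\frac{12}{qR}\ \text{ (short resets)},\qquad\frac{16}R\ \text{ (long resets)},\qquad\eta_j\Big(8+\frac{6R}q\Big)\ \text{ (forward rounds)}.$$

It remains to count the squared increments. The position contributes at most $4/T\le4/R$. Changing a counter $c$ by $d$ contributes $d^2\kappa_c/L_c$, and the capacities of each kind in use form a geometric sequence bounded below by $R^2$. So the counters contribute at most $C/(TR^2)$ in a forward or long reset round, and at most $C/T$ in a short reset round. The total is at most $C/R$.

Apart from the gap increments, the arc therefore costs at most $C/R+C\eta_jR/q$. A sweep has $2r(m_s)=2(m_{s+1}-m_s)$ arcs, and $m_{s+1}\le2m_s$. The last arc of the ramp has at most $3\cdot2^{m_0}$ rounds. By (3.4), the whole ramp costs at most
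$$C\sum_s\frac{m_{s+1}-m_s}{m_s\log^2m_s}+C\eta_jK\log^4K+6\cdot2^{m_0}g_*^2\ \le\ \frac C{\log m_0}+C\eta_jK\log^4K+6\cdot2^{m_0}g_*^2 . \tag{3.9}$$

*Step 5. The cost of a rest and of a visit.*

In a rest or a visit, $y_{2n+2}$ has zero counters and zero gap, so $\psi(y_{2n+2})=0$. During the rest, the path stays at the initial vertex of the ramp, where $\varphi\le2\cdot2^{-K}\le2/P^2$. So the rest costs at most $4/P$.

Let $y=y_{2n+1}$ lie in a segment of the visit with increment $h$. The contributions to $\varphi(y)$ are as follows.

- Later segments of this visit, and all later visits, contribute at most $0$ by (3.6).
- Earlier segments of this visit contribute at most $0$ by Lemma 2.5 (ii) and (iii).
- The same segment contributes at most $3h/(M\eta_j)$.
- All ramps and all earlier visits contribute at most $2/\eta_{j-1}$.

The squared increments in a segment total at most $4/N+2N^{-1/3}$. If the visit has $V$ rounds, it therefore costs at most
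$$6\sum_{\text{segments}}N^{-1/3}+\frac{12}M+\frac{4V\eta_j}{\eta_{j-1}} . \tag{3.10}$$

*Step 6. Choice of the parameters.*

The bounds in Steps 4 and 5 do not depend on the parameters of later stages. Put $\varepsilon_j=2^{-j}/80$. In stage $j$, choose in turn $m_0$, $g_*$, $M$ and the numbers $N$ so that (3.5) holds and each of
$$\frac C{\log m_0},\qquad6\cdot2^{m_0}g_*^2,\qquad\frac{12}M,\qquad6\sum N^{-1/3}$$
is at most $\varepsilon_j$. None of these choices involves $P$, and together they fix $V$. The remaining cost of the stage is at most
$$\frac4P+C\delta_P\log P\,(\log\log P)^4+\frac{4V\delta_P}{\eta_{j-1}} .$$
By the assumption in (a), this is at most $\varepsilon_j$ for some arbitrarily large $P$. Hence $\sum_nc_n\le5\sum_j\varepsilon_j=1/16$.

At the end of the first arc of each visit the path equals $w$. At the end of the second it equals a vertex, which is orthogonal to $w$. At all these times $\|y_{2n}\|=1=\|y_0\|$, so Lemma 2.4 gives $\|x_{2n}-y_{2n}\|\le1/4$. Thus
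$$\limsup_k\,\langle x_k,w\rangle\ge\tfrac34,\qquad\liminf_k\,\langle x_k,w\rangle\le\tfrac14 .$$
This proves (a).

*Step 7. Unbounded step sizes.*

For (b), replace the ramp by a single arc ending at a new vertex. Cross it in the same way as an arc of the visit, with $M$ segments satisfying (3.5), but with $\beta_n=\mu_n=P^2$. Then (3.6) also holds for its rounds.

At the resting vertex we still have $\varphi\le2/P^2$. At a point $y_{2n+1}$ of the new arc, only its own segment can contribute positively, so $\varphi(y_{2n+1})\le3h/(MP^2)$. The arc therefore costs at most $6\sum N^{-1/3}+6/M$, and (3.10) remains valid for the visit.

Choose $M$ and the numbers $N$ first, as before. The remaining cost of the stage is $4/P+4V\delta_P/\eta_{j-1}$, which tends to $0$ as $P\to\infty$. The conclusion follows as in Step 6. $\square$

Call a class of step size sequences *safe* if, with any step sizes in the class, the plain ARA converges weakly to a common minimizer for every Hilbert space, every starting point, and every pair of proper lower semicontinuous convex functions having a common minimizer.

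**Corollary 3.3.** (a) *For $p>0$, the class $(\log(n+3))^{-p}\le\beta_n,\mu_n\le1$ is safe if and only if $p\le1$.*

(b) *For a nonincreasing $\{\delta_n\}\subset(0,1]$, the class $\beta_n,\mu_n\ge\delta_n$ is safe if and only if $\inf\delta_n>0$.*

*Proof.* Part (a) follows from Theorems 3.1 and 3.2 (a). Necessity in (b) is Theorem 3.2 (b). Sufficiency is standard: if $\inf\delta_n>0$, then (3.1) gives $\rho_k\to0$, hence $v_k\to0$ and $x_{k+1}-x_k\to0$. Every weak cluster point then lies in $S$, and Lemma 2.1 applies. $\square$

The functions in Theorem 3.2 take the value $+\infty$. Our last result shows that this cannot be avoided.

**Theorem 3.4.** *Let $A=\partial\varphi$ and $B=\partial\psi$, where $\varphi,\psi:H\to\mathbb R$ are continuous convex functions with a common minimizer. Assume that $\gamma_n,\sigma_n\in[\epsilon,2-\epsilon]$ for some $\epsilon\in(0,1]$, and that the errors are summable. If*
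$$\sum_n\beta_n=\sum_n\mu_n=\infty,$$
*then the sequence generated by (1.2) converges weakly to a common minimizer. If either series converges, this conclusion fails for some such pair on $\mathbb R$.*

*Proof.* For the last assertion, suppose $\sum\mu_n<\infty$. Take $\varphi=0$, $\psi=|\cdot|$, no errors and $x_0=1+2\sum\mu_n$. Then $x_k\ge1$ for all $k$. The other case is symmetric.

For the first assertion, Lemma 2.3 lets us assume that there are no errors. Normalize $\min\varphi=\min\psi=0$. Let $\varphi_k=\varphi$ for even $k$ and $\varphi_k=\psi$ for odd $k$. By (3.1),
$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2+4\tau_k\varphi_k(y)-2\epsilon\tau_k\varphi_k(u_k)-\epsilon\rho_k^2,\qquad y\in H. \tag{3.11}$$
Taking $y\in S$, we see that $\|x_k-y\|$ converges, $\sum\tau_k\varphi_k(u_k)<\infty$, $x_k-u_k\to0$ and $u_{k+1}-u_k\to0$.

Let $\Omega$ be the set of weak cluster points of $\{x_k\}$. It is weakly compact, since the sequence is bounded and lies in a separable subspace. By Lemma 2.1 and a translation, we may assume that $0\in S$ and $\Omega\cap S\subset\{0\}$. In particular, $\|x_k\|$ converges.

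*Step 1. Exit points.* Let $w\in\Omega$, and let $U$ be a weakly open set containing $w$ with $\inf_U\psi>0$. The sum of $\tau_k$ over the odd $k$ with $u_k\in U$ is finite. Since $\sum\mu_n=\infty$, we have $u_k\notin U$ infinitely often.

Take $u_{k_j}\rightharpoonup w$, and let $l_j>k_j$ be the first later index with $u_{l_j}\notin U$. Passing to a subsequence, $u_{l_j}\rightharpoonup w'$. Then $w'\in\Omega\setminus U$. Also $w'$ lies in the weak closure of $U$, because $u_{l_j-1}\rightharpoonup w'$. Sum (3.11) over $k_j\le k<l_j$ and use the convergence of $\|x_k\|$. This gives
$$\langle w'-w,y\rangle\ge0\quad\text{whenever }\varphi(y)=0. \tag{3.12}$$
If also $\inf_U\varphi>0$, the same argument gives (3.12) for every $y\in H$.

*Step 2. At each point of $\Omega$, one of the two functions vanishes.* Suppose that $\varphi(w)>0$ and $\psi(w)>0$ for some $w\in\Omega$. Apply Step 1 to the weakly open set
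$$U=\{\varphi>\varphi(w)/2\}\cap\{\psi>\psi(w)/2\}.$$
Then $w'=w$, which contradicts $w'\notin U$.

*Step 3. $\Omega\subset S$.* Suppose that $w\in\Omega$ and $\varphi(w)=0<\psi(w)$, so that $w\ne0$. The set
$$Q=\{v\in\Omega:\varphi(v)=0,\ \langle v,w\rangle\ge\|w\|^2\}$$
is weakly compact and contains $w$. It does not contain $0$, so $\psi>0$ on $Q$.

For each $v\in Q$ choose $v^*\in\partial\psi(v)$. Finitely many of the open half-spaces $\{x:\langle v^*,x-v\rangle>-\psi(v)/2\}$ cover $Q$. Let $U$ be their union. Then $\psi$ is bounded away from zero on the weak closure of $U$.

The exit point of Step 1 therefore has $\psi(w')>0$, and so $\varphi(w')=0$ by Step 2. Moreover, (3.12) with $y=w$ gives $\langle w',w\rangle\ge\|w\|^2$. Hence $w'\in Q\subset U$, a contradiction. The case $\psi(w)=0<\varphi(w)$ is symmetric. Thus $\Omega\subset S$, and Lemma 2.1 finishes the proof. $\square$

**Remark 3.5.** Corollary 3.3 (a) determines the exponent of the logarithm exactly. Theorems 3.1 and 3.2 do not decide the lower bounds lying between $1/(\log n\,(\log\log n)^4)$ and $1/\log n$. The step sizes in Theorem 3.2 are not monotone, and the two sequences are different. We make no claim that the logarithmic bound is needed for more regular step sizes.
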